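\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bgg}{\mathbf{g}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exponential Lower Bounds for\\ Adaptive Tolerant Coboundary Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $2^{\Omega(k)}$ adaptive queries are needed to test whether a Boolean function on the $k$-subsets of $[n]$, for $n\ge 10^4k$, is $0.01$-close to or $0.49$-far from the coboundaries, that is, the homogeneous $\F_2$-polynomials of degree $k-1$. Without tolerance, $O(k/\eps)$ queries are known to suffice. To our knowledge, this is the first exponential separation between adaptive tolerant and standard testing at a constant gap for a natural property of Boolean functions. The separation of Chen and Patel [FOCS 2023], which concerns juntas, is superpolynomial only when the gap tends to zero.

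We prove two further separations at constant gaps. For having even sensitivity at every point of $\{0,1\}^n$, with $n$ even, the separation is $O(n)$ versus $2^{\Omega(n)}$. For being an XOR of $(d-1)$-juntas on the grid $[10^4d]^d$, it is $N^{o(1)}$ versus $N^{1-o(1)}$, where $N$ is the size of the grid. Our results do not improve the lower bound for juntas themselves.
\end{abstract}
\newpage

\section{Introduction}

\noindent\textbf{Coboundary Testing.}
A function $f:\binom{[n]}{k}\to\{0,1\}$ is a \emph{coboundary} if there is a function $g:\binom{[n]}{k-1}\to\{0,1\}$ such that
\[
f(\sigma)=\bigoplus_{v\in\sigma}g(\sigma\setminus\{v\})\qquad\text{for every }\sigma .
\]
We write $\calB_{n,k}$ for the set of coboundaries. If sets are identified with their indicator vectors, these are the homogeneous $\F_2$-polynomials of degree $k-1$ on the $k$th slice of the hypercube. For $k=2$ they are the complete bipartite graphs, and for $k=3$ they are Seidel's two-graphs.

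There is a simple test for this property: pick a random set of $k+1$ elements and check that $f$ sums to zero over its $k$-subsets. The test rejects with probability at least the distance from $f$ to $\calB_{n,k}$. This fact is the coboundary expansion of the complete complex \cite{LM06,MW09,Gro10}, one of the starting points of the theory of high-dimensional expanders. Kaufman and Lubotzky \cite{KL14} recognized it as a result in property testing. It shows that $O(k/\eps)$ non-adaptive queries distinguish coboundaries from functions that are $\eps$-far from them, for every $n$.\medskip

\noindent\textbf{Tolerant Testing.}
A standard tester makes no promise on inputs that have the property up to a little noise. Parnas, Ron and Rubinfeld \cite{PRR06} defined tolerant testing to handle such inputs. An \emph{$(\eps_1,\eps_2)$-tester} for a property must accept functions that are $\eps_1$-close to it and reject functions that are $\eps_2$-far from it, in each case with probability at least $2/3$. We call $\eps_2-\eps_1$ the \emph{gap}. Throughout, testers may be adaptive and may have two-sided error.

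A basic question about this model is how much tolerance can cost. Fischer and Fortnow \cite{FF06} constructed a property of $N$-bit strings that has a constant-query standard tester but needs $N^{\Omega(1)}$ queries to test tolerantly. Ben-Eliezer, Fischer, Levi and Rothblum \cite{BFLR20} raised the lower bound to nearly linear, and Guruswami and Rudra \cite{GR05} studied the question for codes. The separating properties in \cite{FF06,BFLR20} are built for this purpose from probabilistically checkable proofs. A small part of the input holds a proof, which the noise can wipe out. These constructions leave open whether tolerance can be so expensive for properties that arise on their own.\medskip

\noindent\textbf{Previous Results on Natural Properties.}
Against non-adaptive testers, mildly exponential lower bounds are known for monotonicity, unateness and juntas \cite{PRW22,CDLNS24,NP24}. Such bounds need not survive adaptivity. At a constant gap, the non-adaptive complexity of tolerant $k$-junta testing is $2^{\tilde\Theta(\sqrt k)}$ \cite{CDLNS24,NP24}, while $2^{\tilde O(k^{1/3})}$ adaptive queries suffice \cite{CPS25}.

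Chen and Patel \cite{CP23} gave the first superpolynomial adaptive separation for a natural property of Boolean functions. They proved that tolerant $k$-junta testing with gap $\gamma$ requires $k^{\Omega(\log(1/\gamma))}$ queries. Tal and Yuan \cite{TY26} extended this to distances near $1/2$. These bounds are quasipolynomial when $\gamma=1/k$ and polynomial when $\gamma$ is constant. We know of no published superpolynomial separation at a constant gap for adaptive testers and a natural property of Boolean functions.\medskip

\noindent\textbf{Our Contribution.}
We prove an exponential separation at a constant gap.

\begin{theorem}\label{thm:main}
Fix constants $0<\eps_1<\eps_2\le 0.49$. For all sufficiently large $k$ and all $n\ge 10^4k$, every $(\eps_1,\eps_2)$-tester for $\calB_{n,k}$ makes $2^{\Omega(k)}$ queries.
\end{theorem}

When $n=10^4k$, the input has $N=2^{\Theta(k)}$ bits, so the bound is tight up to the constant in the exponent. In this case standard testing takes $O(\log N)$ queries and tolerant testing takes $N^{\Omega(1)}$. We also determine, up to logarithmic factors, how much noise a polynomial-query tester can tolerate. With $\eps_2=0.49$ and $n\ge10^4k$, the standard test handles $\eps_1\le 1/(5k+5)$ using $O(k)$ queries, while any $\eps_1=\omega(\log^2k/k)$ forces $k^{\omega(1)}$ queries (Theorem~\ref{thm:general}). For $10^4k\le n\le k^{10}$, the exponential bound extends to quantum testers and to erasure-resilient testers (Theorem~\ref{thm:girth}).

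A similar separation holds on the full hypercube. Recall that the sensitivity of $f$ at $x$ is the number of neighbors $y$ of $x$ with $f(y)\ne f(x)$. Let $\calE_n$ be the set of functions $f:\{0,1\}^n\to\{0,1\}$ whose sensitivity is even at every point. For even $n$, this is the linear code generated by the adjacency matrix of the hypercube, which appears in the study of quantum codes \cite{CDZ13}.

\begin{theorem}\label{thm:cube}
For even $n$, the property $\calE_n$ has a standard tester that makes $O(n/\eps)$ queries. For constants $0<\eps_1<\eps_2\le 0.1$ and sufficiently large even $n$, every $(\eps_1,\eps_2)$-tester for $\calE_n$ makes $2^{\Omega(n)}$ queries.
\end{theorem}

For our last property the tolerant lower bound is almost linear in the input length. Let $\calS_{m,d}$ be the set of functions $f:[m]^d\to\{0,1\}$ that are XORs of $(d-1)$-juntas. These are the functions for which $(-1)^f$ has box norm $1$, a norm familiar from multiparty communication complexity \cite{BNS92}.

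\begin{theorem}\label{thm:grid}
The property $\calS_{m,d}$ has a standard tester that makes $O(2^d/\eps)$ queries. For constants $0<\eps_1<\eps_2\le0.49$ and $m\ge10^4d$, every $(\eps_1,\eps_2)$-tester for $\calS_{m,d}$ makes $d^{(1-o(1))d}$ queries as $d\to\infty$.
\end{theorem}

For $m=10^4d$, $N=m^d$ and constant $\eps$, these two bounds are $N^{o(1)}$ and $N^{1-o(1)}$. The three standard testers are known or elementary, and we analyze them in Appendix~\ref{app:testers} for completeness. Our contribution is the lower bounds. The constant-gap question for juntas and for monotonicity remains open, and Section~\ref{sec:barriers} explains why our method does not reach it.

Like Chen and Patel, we use limited independence to compare two distributions along each path of a decision tree. Deriving independence from the absence of parity checks is also standard (see, e.g., \cite{BHR05}). The difficulty is that a locally testable property has a great many short checks. Our main technical result says that a small constant rate of random noise destroys \emph{all} the checks inside any given set of $2^{ck}$ points, for a small enough constant $c>0$.

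To prove this we count checks using small dominating sets, an idea from Sapozhenko's container method \cite{Sap87} and from work on random complexes \cite{LM06,MW09}. A direct count loses a factor of about $\log k$ in the exponent. We remove the loss by a recursion on random restrictions, similar in spirit to the use of nested codes in the analysis of Reed--Muller codes \cite{RP24,AS23}.\medskip

\noindent\textbf{Notation.}
We write $\dist(f,g)$ for the fraction of points on which $f$ and $g$ differ, and $\dist(f,\calP)$ for its minimum over $g\in\calP$. The function $f$ is $\eps$-close to $\calP$ if this distance is at most $\eps$, and $\eps$-far if it is at least $\eps$. A \emph{$\rho$-random subset} of a set keeps each element independently with probability $\rho$.

A \emph{$j$-uniform family} is a finite collection of $j$-element sets. We call these sets \emph{faces} and their elements \emph{vertices}. The family is a \emph{cycle} if every $(j-1)$-element set lies in an even number of its faces. The empty family and every $0$-uniform family count as cycles. The cycles inside a family form a vector space under symmetric difference. For a uniform family $X$ and $0<\rho\le1$, put
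\[
W_\rho(X):=\sum_{\text{cycles }Z\subseteq X}\rho^{|Z|}.
\]
This is the expected number of cycles in a $\rho$-random subset of $X$. In particular, that subset contains a nonempty cycle with probability at most $W_\rho(X)-1$.

\section{Lower Bounds for Tolerant Coboundary Testing}

Theorem~\ref{thm:main} is a special case of the following statement, in which $\eps_1$ and $\eps_2$ may depend on $k$.

\begin{theorem}\label{thm:general}
Let $n>k\ge2$ and suppose that
\[
\frac{1200\ln^2k}{k}\le\eps_1<\eps_2\le\frac12-\sqrt{\frac kn}.
\]
Then every $(\eps_1,\eps_2)$-tester for $\calB_{n,k}$ makes $\exp\big(\Omega(\eps_1k/\log(1/\eps_1))\big)$ queries.
\end{theorem}

For $0<\eta\le1/2$, let $\delta=\delta(\eta)$ be the solution in $(0,1/e)$ of
\[
\delta\ln(1/\delta)=\eta/1200 .
\]
Then $\delta=\Theta(\eta/\log(1/\eta))$, $\delta\le\eta/1200$ and $\delta<10^{-4}$. The theorem rests on the following lemma, which we prove in Section~\ref{sec:key}.

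\begin{lemma}\label{lem:key}
Let $k\ge2$ and $1200\ln^2k/k\le\eta\le1/2$. Every $k$-uniform family $X$ with $|X|\le e^{\delta k/2}$ satisfies
\[
W_{e^{-\eta}}(X)\le1+2e^{-\eta k/64}.
\]
\end{lemma}

Since the same hard distributions serve for all three properties, we define them in general. Let $\Omega$ be a domain of size $N$, and let $\calP$ be a linear subspace of $\F_2^\Omega$. A \emph{check} of $\calP$ is a set $Z\subseteq\Omega$ with $\bigoplus_{x\in Z}g(x)=0$ for every $g\in\calP$. Fix a noise parameter $\eta>0$.

\begin{enumerate}
\item[] $\calD_{NO}$: Draw $\bff:\Omega\to\{0,1\}$ uniformly at random.
\item[] $\calD_{YES}$: Draw $\bff:\Omega\to\{0,1\}$ in three steps.
\begin{enumerate}
\item Draw $\bgg$ uniformly from $\calP$.
\item Independently, draw an $e^{-\eta}$-random subset $\bY$ of $\Omega$.
\item Set $\bff=\bgg$ on $\bY$, and give each point outside $\bY$ an independent uniform value.
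\end{enumerate}
\end{enumerate}

A tester sees no difference between these distributions unless its queries include a nonempty check that lies entirely in $\bY$.

\begin{lemma}\label{lem:uniform}
Let $X,Y\subseteq\Omega$, and suppose that $X\cap Y$ contains no nonempty check. Under $\calD_{YES}$ conditioned on $\bY=Y$, the restriction $\bff|_X$ is uniform on $\{0,1\}^X$.
\end{lemma}

\begin{proof}
The restriction $\bgg|_{X\cap Y}$ is uniform on a subspace of $\F_2^{X\cap Y}$. A nonzero vector orthogonal to this subspace would be the indicator of a nonempty check. So the subspace is all of $\F_2^{X\cap Y}$. The values on $X\setminus Y$ are independent and uniform by construction.
\end{proof}

We call $\calP$ \emph{$(Q,\eta)$-hidden} if, for every $X\subseteq\Omega$ with $|X|\le Q$, an $e^{-\eta}$-random subset of $X$ contains a nonempty check with probability at most $0.01$.

\begin{lemma}\label{lem:yao}
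Suppose that $\calP$ is $(Q,\eps_1)$-hidden, that $\eps_1N\ge30$, and that $\bff\sim\calD_{NO}$ is $\eps_2$-far from $\calP$ with probability at least $0.99$. Then every $(\eps_1,\eps_2)$-tester for $\calP$ makes more than $Q$ queries.
\end{lemma}

\begin{proof}
Take $\eta=\eps_1$. Under $\calD_{YES}$, the functions $\bff$ and $\bgg$ differ at each point independently with probability $(1-e^{-\eta})/2\le\eps_1/2$. By a Chernoff bound, $\bff$ is $\eps_1$-close to $\calP$ except with probability $e^{-\eps_1N/6}<0.01$.

Consider a deterministic decision tree of depth at most $Q$. We may assume that it never repeats a query. Fix a root-to-leaf path, and let $X$ be the set of points queried on it. This set is determined by the path, so Lemma~\ref{lem:uniform} gives
\[
\Pr_{\calD_{YES}}[\bff\text{ follows the path}]\ge0.99\cdot2^{-|X|}=0.99\cdot\Pr_{\calD_{NO}}[\bff\text{ follows the path}].
\]
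Now sum over the rejecting paths and average over the coins of a tester that makes at most $Q$ queries. Its probability of rejecting $\bff\sim\calD_{YES}$ is at least $0.99\cdot0.99\cdot\frac23>0.65$. Correctness requires this probability to be at most $\frac13+0.01$.
\end{proof}

It is easy to bound the distance from a random function to $\calP$.

\begin{lemma}\label{lem:far}
If $|\calP|\le2^{RN}$, then $\Pr_{\bff\sim\calD_{NO}}\big[\dist(\bff,\calP)\le\frac12-\sqrt R\,\big]\le e^{-RN}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $\bff$ is within distance $\frac12-\sqrt R$ of a fixed function with probability at most $e^{-2RN}$. Take a union bound over $\calP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\calP=\calB_{n,k}$. For each $(k-1)$-set $\tau$, the indicator of the faces containing $\tau$ is a coboundary. So every check is a cycle. The hypotheses force $k>10^5$ and $\eps_1k\ge1200$, and Lemma~\ref{lem:key} shows that $\calP$ is $(e^{\delta(\eps_1)k/2},\eps_1)$-hidden.

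A coboundary sums to zero over the $k$-subsets of any $(k+1)$-set. It is therefore determined by its values on the faces that contain the vertex $1$, and $|\calP|\le2^{RN}$ with $R=k/n$. Since $RN=\binom{n-1}{k-1}\ge k$, Lemma~\ref{lem:far} shows that $\bff\sim\calD_{NO}$ is $\eps_2$-far from $\calP$ with probability at least $0.99$. Finally $\eps_1N\ge\eps_1k\ge30$, so Lemma~\ref{lem:yao} applies.
\end{proof}

\subsection{Cycles in Small Families}\label{sec:key}

We now prove Lemma~\ref{lem:key}. Most of the work goes into the case in which every face contains nearly all the vertices. A general family will be broken into pieces of this kind by the following operation. \emph{Splitting} a uniform family $X$ at a vertex $v$ produces the two families
\[
X_0=\{\sigma\in X:v\notin\sigma\},\qquad X_1=\{\sigma\setminus\{v\}:v\in\sigma\in X\}.
\]

\begin{lemma}\label{lem:split}
$W_\rho(X)\le W_\rho(X_0)\,W_\rho(X_1)$.
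\end{lemma}

\begin{proof}
Let $X$ be $j$-uniform. If $Z\subseteq X$ is a cycle, then so is $Z_1$. Indeed, for a $(j-2)$-set $\tau$ that avoids $v$, the faces of $Z_1$ containing $\tau$ correspond to the faces of $Z$ containing $\tau\cup\{v\}$.

For any $Y\subseteq X$, the map $Z\mapsto Z_1$ is thus a linear map from the cycles in $Y$ to the cycles in $Y_1$. Its kernel consists of the cycles in $Y_0$. So the number of cycles in $Y$ is at most the product of the numbers in $Y_0$ and in $Y_1$. When $\bY$ is a $\rho$-random subset of $X$, the families $\bY_0$ and $\bY_1$ are independent $\rho$-random subsets of $X_0$ and $X_1$. Take expectations.
\end{proof}

Call two $j$-sets \emph{adjacent} if they share exactly $j-1$ vertices. A nonempty family is \emph{connected} if it is connected under this relation. The faces containing a given $(j-1)$-set are pairwise adjacent, so the connected components of a cycle are cycles. Hence $W_\rho(X)$ is at most the product of $1+\rho^{|Z|}$ over the connected cycles $Z\subseteq X$, and
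\begin{equation}\label{eq:connected}
\ln W_\rho(X)\le\sum_{\text{connected cycles }Z\subseteq X}\rho^{|Z|}.
\end{equation}
In a $j$-uniform cycle, each face has at least $j$ neighbors, one for each of its $(j-1)$-subsets. In particular a nonempty cycle has more than $j$ faces. This degree bound also lets us cover the connected cycles by a few small families.

\begin{lemma}\label{lem:containers}
Let $m\ge j\ge3$, $\sigma\in\binom{[m]}j$ and $w>j$. There is a collection of at most $\exp(36w\ln j\ln m/j)$ subfamilies of $\binom{[m]}j$, each of size at most $m^2w$, such that every connected cycle $Z\subseteq\binom{[m]}j$ with $\sigma\in Z$ and $|Z|=w$ lies in one of them.
\end{lemma}

\begin{proof}
A graph with $w$ vertices and minimum degree at least $j$ has a dominating set of size at most $w(1+\ln(j+1))/(j+1)$ \cite[Theorem 1.2.2]{AlonSpencer}. Apply this to the adjacency graph of $Z$, and add $\sigma$. We obtain a dominating set $D\subseteq Z$ with
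\[
|D|\le w\cdot\frac{2+\ln(j+1)}{j+1}\le a:=\frac{3w\ln j}{j}.
\]
Each face has $j(m-j)\le m^2-1$ neighbors in $\binom{[m]}j$. So $D$ together with all its neighbors is a family of size at most $m^2w$ that contains $Z$.

We now count the possible sets $D$. Along a path in $Z$, the faces of $D$ that dominate two consecutive faces are within distance $3$ of each other. So $D$ is connected in the graph that joins faces at distance at most $3$. By traversing a spanning tree, we can list $D$ with a walk of $\lfloor2a\rfloor$ steps from $\sigma$ in this graph, where a step may also stay in place. Each step has at most $m^6$ options. This gives at most $m^{12a}$ choices for $D$.
\end{proof}

For $0<\alpha\le1/2$ and $t\ge0$, define
\[
\omega(m,\alpha,t):=\max\left\{\frac{\ln W_{e^{-t}}(X)}{|X|}\;:\;(1-\alpha)m\le j\le m,\ \ \emptyset\ne X\subseteq\binom{[m]}j\right\}.
\]
This quantity is nondecreasing in $\alpha$ and nonincreasing in $t$. The next lemma gives two ways to bound it. Part (a) applies when $\alpha$ is below about $1/\log m$. Part (b) turns a weak bound into a strong one at the price of a small increase in $t$.

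\begin{lemma}\label{lem:boost}
Let $m\ge2$, $0<\alpha\le1/2$, $t\ge0$ and $300\ln^2m/m\le s\le1$. Suppose that
\[
\text{\emph{(a)}}\quad\alpha\ln(em^2/\alpha)\le s/8\qquad\text{or}\qquad\text{\emph{(b)}}\quad\omega(m,\alpha,t)\le m^{-3}.
\]
Then $\omega(m,\alpha,t+s)\le e^{-sm/8}$.
\end{lemma}

\begin{proof}
The bounds on $s$ force $m>10^4$. Fix $j\ge(1-\alpha)m\ge m/2$ and $w>j$. We first show that a family $C\subseteq\binom{[m]}j$ with $|C|\le m^2w$ contains at most $e^{(t+s/4)w}$ cycles of size $w$.

Assume (a), and let $Z\subseteq C$ be such a cycle. Each face misses at most $\alpha m$ vertices, so some vertex $v$ is missed by at most $\alpha w$ faces of $Z$. These faces and $v$ determine $Z$. Indeed, for a $(j-1)$-set $\tau$ that avoids $v$, the face $\tau\cup\{v\}$ belongs to $Z$ exactly when an odd number of them contain $\tau$. The number of choices for $Z$ is therefore at most
\[
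m\sum_{i\le\alpha w}\binom{m^2w}{i}\le m\left(\frac{em^2}{\alpha}\right)^{\alpha w}\le m\,e^{sw/8}\le e^{sw/4},
\]
where the last step uses $sw/8\ge sm/16\ge\ln m$.

Assume (b) instead. Then the number of cycles of size $w$ in $C$ is at most
\[
e^{tw}\,W_{e^{-t}}(C)\le e^{tw+|C|/m^3}\le e^{tw+w/m}\le e^{(t+s/4)w}.
\]

In either case, fix a face $\sigma$. Lemma~\ref{lem:containers} provides at most $\exp(72w\ln^2m/m)\le e^{sw/4}$ families $C$. So $\sigma$ lies in at most $e^{(t+s/2)w}$ connected cycles of size $w$, and
\[
\sum_{\text{connected cycles }Z\ni\sigma}e^{-(t+s)|Z|}\le\sum_{w\ge m/2}e^{-sw/2}\le\frac4s\,e^{-sm/4}\le e^{-sm/8}.
\]
Here we used $4/s\le m\le e^{sm/8}$. To finish, sum over $\sigma\in X$ and apply \eqref{eq:connected}.
\end{proof}

The weak bound required by part (b) comes from a smaller value of $m$.

\begin{lemma}\label{lem:restrict}
If $m'\le m$, $\alpha,\gamma>0$ and $\alpha+\gamma\le1/2$, then
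\[
\omega(m,\alpha,t)\le\omega(m',\alpha+\gamma,t)+e^{-2\gamma^2m'}.
\]
\end{lemma}

\begin{proof}
Let $X\subseteq\binom{[m]}j$ with $j\ge(1-\alpha)m$, and let $\bU$ be a uniformly random $m'$-subset of $[m]$. Splitting at every vertex outside $\bU$ produces the uniform families
\[
X_\pi=\{\sigma\cap\bU:\sigma\in X,\ \sigma\setminus\bU=\pi\},\qquad\pi\subseteq[m]\setminus\bU .
\]
Their sizes sum to $|X|$, and $\ln W_{e^{-t}}(X)\le\sum_\pi\ln W_{e^{-t}}(X_\pi)$ by Lemma~\ref{lem:split}.

Call $X_\pi$ \emph{bad} if its faces miss more than $(\alpha+\gamma)m'$ vertices of $\bU$. A family that is not bad contributes at most $|X_\pi|\cdot\omega(m',\alpha+\gamma,t)$ to the sum. A bad family contributes at most $|X_\pi|$, since $W_{e^{-t}}(X_\pi)\le2^{|X_\pi|}$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, each face of $X$ lands in a bad family with probability at most $e^{-2\gamma^2m'}$. Take expectations over $\bU$.
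\end{proof}

We now alternate the last two lemmas. Each round roughly squares $m$, so the losses in $\alpha$ and $t$ have a small sum.

\begin{lemma}\label{lem:dense}
If $m\ge2$ and $600\ln^2m/m\le\eta\le1/2$, then $\omega(m,\delta,\eta)\le e^{-\eta m/16}$.
\end{lemma}

\begin{proof}
Put $M=\delta^{-4}>10^{16}$. If $m<M$, then $\delta\ln(em^2/\delta)\le10\,\delta\ln(1/\delta)\le\eta/8$. In this case the claim follows from Lemma~\ref{lem:boost}(a) with $t=0$ and $s=\eta$.

For $m\ge M$, define
\[
\alpha_m=\delta+m^{-1/4}\le2\delta,\qquad t_m=\eta/2-m^{-1/4}\ge\eta/4 .
\]
We prove by induction that every integer $m\ge M$ satisfies
\begin{equation}\label{eq:induction}
\omega(m,\alpha_m,t_m)\le e^{-\sqrt m}.
\end{equation}
For such $m$, any $s\in[m^{-1/4},1]$ is allowed in Lemma~\ref{lem:boost} and satisfies $e^{-sm/8}\le e^{-\sqrt m}$.

Suppose first that $M\le m\le M^2$. Then
\[
2\delta\ln\frac{em^2}{2\delta}\le36\,\delta\ln(1/\delta)\le\frac{\eta}{32}.
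\]
Lemma~\ref{lem:boost}(a) with $\alpha=2\delta$, $t=0$ and $s=\eta/4$ gives $\omega(m,2\delta,\eta/4)\le e^{-\sqrt m}$. By monotonicity this implies \eqref{eq:induction}.

Now suppose that $m>M^2$, and let $m'=\lceil\sqrt m\rceil$, so that $M\le m'\le m/16$. Put
\[
\gamma=(m')^{-1/4}-m^{-1/4}\ge\tfrac12(m')^{-1/4}\ge m^{-1/4}.
\]
Then $\alpha_m+\gamma=\alpha_{m'}$ and $t_{m'}+\gamma=t_m$. By Lemma~\ref{lem:restrict} and the induction hypothesis,
\[
\omega(m,\alpha_m,t_{m'})\le e^{-\sqrt{m'}}+e^{-\sqrt{m'}/2}\le2e^{-m^{1/4}/2}\le m^{-3}.
\]
Lemma~\ref{lem:boost}(b) with $s=\gamma$ now gives \eqref{eq:induction}, completing the induction.

For $m\ge M$, inequality \eqref{eq:induction} implies $\omega(m,\delta,\eta/2)\le m^{-3}$. One more application of Lemma~\ref{lem:boost}(b), with $s=\eta/2$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume that $X$ is nonempty. Start with $X$ as the only piece. Whenever some vertex lies in at least one face of a piece, but in at most a $1-\delta$ fraction of its faces, split the piece at that vertex. Both new pieces are nonempty and their sizes add up to the old size, so the process ends.

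Passing from a piece $P$ to $P_0$ preserves the face size. Passing to $P_1$ lowers the face size by one and multiplies the number of faces by at most $e^{-\delta}$. Since $|X|\le e^{\delta k/2}$, the second kind of step occurs at most $k/2$ times on the way to any final piece. So each final piece $P$ is $j$-uniform for some $j\ge k/2$.

Let $m\ge j$ be the number of vertices used by $P$. Each of them lies in more than a $1-\delta$ fraction of the faces, so double counting gives $j\ge(1-\delta)m$. The hypotheses force $k>10^5$, and $\ln^2x/x$ decreases for $x\ge e^2$. Hence $600\ln^2m/m\le1200\ln^2k/k\le\eta$, and Lemma~\ref{lem:dense} gives
\[
\ln W_{e^{-\eta}}(P)\le|P|\,e^{-\eta m/16}\le|P|\,e^{-\eta k/32}.
\]
Summing over the final pieces and using Lemma~\ref{lem:split}, we get
\[
\ln W_{e^{-\eta}}(X)\le e^{\delta k/2-\eta k/32}\le e^{-\eta k/64}.
\]
The lemma follows because $e^x\le1+2x$ on $[0,1]$.
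\end{proof}

\section{Lower Bounds for Other Domains and Models}

\subsection{The Hypercube}

Let $n$ be even, and let $A$ be the adjacency operator of the hypercube over $\F_2$:
\[
(Af)(x)=\bigoplus_{i=1}^nf(x^{\oplus i}),
\]
where $x^{\oplus i}$ is $x$ with its $i$th bit flipped. The parity of the sensitivity of $f$ at $x$ equals $(Af)(x)$, so $\calE_n=\ker A$. In Appendix~\ref{app:testers} we verify that $\ker A=\operatorname{im}A$. In particular $|\calE_n|=2^{N/2}$, where $N=2^n$. The lower bound follows from Lemma~\ref{lem:key} by looking at one layer of the hypercube at a time.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cube}]
Let $\eta=\eps_1$ and $Q=e^{\delta n/6}$, and fix $X\subseteq\{0,1\}^n$ with $|X|\le Q$. A uniformly random point agrees with a given point in fewer than $n/3$ coordinates with probability at most $e^{-n/18}<1/Q$. So some $z$ agrees with every $x\in X$ in at least $n/3$ coordinates. Identify each point $x$ of the hypercube with the set $\{i:x_i=z_i\}$. Then $X$ is a disjoint union of $j$-uniform families $X^{(j)}$ with $n/3\le j\le n$.

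Let $Z\subseteq X$ be a nonempty check. The indicator of the neighborhood of any point lies in $\operatorname{im}A=\calE_n$, so every point has an even number of neighbors in $Z$. Let $j$ be the smallest size of a member of $Z$. The neighbors in $Z$ of a $(j-1)$-set are exactly the $j$-sets of $Z$ that contain it. So $Z\cap X^{(j)}$ is a nonempty cycle.

We have $|X^{(j)}|\le e^{\delta j/2}$ for each $j\ge n/3$. For large $n$, Lemma~\ref{lem:key} and a union bound over $j$ show that an $e^{-\eta}$-random subset of $X$ contains a nonempty check with probability at most $2ne^{-\eta n/192}\le0.01$. Thus $\calE_n$ is $(Q,\eps_1)$-hidden.

The binary entropy of $0.1$ is less than $0.47$. So a random function is $0.1$-close to $\calE_n$ with probability at most $2^{N/2}\cdot2^{0.47N}\cdot2^{-N}=2^{-0.03N}$. Lemma~\ref{lem:yao} completes the proof.
\end{proof}

\subsection{XORs of Juntas}

Call a set $Z\subseteq[m]^j$ \emph{even} if it meets every axis-parallel line in an even number of points. The indicator of such a line in $[m]^d$ is a $(d-1)$-junta, so every check of $\calS_{m,d}$ is even.

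A \emph{section} of a set is obtained by keeping the points with a given value in a given coordinate and then deleting that coordinate. Sections of an even set are even. A nonempty even set has at least two nonempty sections in each direction, so by induction it has at least $2^j$ points. Because checks are this large, a direct count suffices.

\begin{lemma}\label{lem:grid}
Fix $0<\eta\le1/2$, let $d$ be sufficiently large, and put $D=\lceil d/\ln d\rceil$ and $b=\lfloor D/(2\ln d)\rfloor$. For $D\le j\le d$, an $e^{-\eta}$-random subset of $[b]^j$ contains a nonempty even set with probability at most $(4/\eta)\exp(-\eta2^{D-1})$.
\end{lemma}

\begin{proof}
Fix $a\in[b]^j$. An even set $Z$ is determined by those of its points that differ from $a$ in every coordinate. To see this, induct on the number of coordinates in which a point $x$ agrees with $a$. If $x_i=a_i$, then the other points on the line through $x$ in direction $i$ have fewer agreements, and parity decides whether $x\in Z$.

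Let $|Z|=w$. For a uniformly random $a$, the expected number of these determining points is $w(1-1/b)^j\le we^{-D/b}\le w/d^2$. So for $w\ge2^D$ and large $d$, the number of even sets of size $w$ is at most
\[
b^j\,(b^j+1)^{w/d^2}\le\exp\left(d\ln d+\frac{w\ln d}{d}\right)\le e^{\eta w/2}.
\]
The probability in question is therefore at most $\sum_{w\ge2^D}e^{-\eta w/2}\le(4/\eta)\exp(-\eta2^{D-1})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:grid}]
Let $\eta=\eps_1$, take $D$ and $b$ from Lemma~\ref{lem:grid}, and put $Q=b^{\,d-D}=d^{(1-o(1))d}$. Fix a nonempty $X\subseteq[m]^d$ with $|X|\le Q$.

Start with $X$ as the only piece. Whenever a piece has a nonempty section holding at most a $1/b$ fraction of its points, replace it by two pieces: that section, and the set of remaining points. A nonempty even subset of the old piece either has a nonempty even section inside the first new piece, or lies inside the second. So if a subset of $X$ contains a nonempty even set, then so does its part in some final piece.

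Each drop in dimension divides the size by at least $b$, so every final piece has dimension $j\ge D$. In a final piece every coordinate takes fewer than $b$ values. After relabeling, the piece is a subset of $[b]^j$. There are at most $Q\le d^d$ final pieces. By Lemma~\ref{lem:grid}, an $e^{-\eta}$-random subset of $X$ contains a nonempty check with probability at most $d^d(4/\eta)\exp(-\eta2^{D-1})=o(1)$. Hence $\calS_{m,d}$ is $(Q,\eps_1)$-hidden for large $d$.

A member of $\calS_{m,d}$ is described by $d$ functions on $[m]^{d-1}$, so $|\calS_{m,d}|\le2^{RN}$ with $R=d/m\le10^{-4}$. Lemmas~\ref{lem:far} and~\ref{lem:yao} now give the result.
\end{proof}

\subsection{Quantum and Erasure-Resilient Testers}

So far the locations of the noise have been hidden from the tester. For coboundaries with $n\le k^{10}$, they can be fixed in advance.

\begin{lemma}\label{lem:girth}
Fix $0<\eps\le1/2$. There is a constant $c>0$ such that, for all sufficiently large $k$ and all $k<n\le k^{10}$, some $E\subseteq\binom{[n]}k$ with $|E|\le\eps\binom nk$ meets every nonempty cycle in $\binom{[n]}k$ of size at most $e^{ck}$.
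\end{lemma}

\begin{proof}
Let $\eta=\eps/3$ and $c=\delta/4$. Fix a face $\sigma$ and a size $w$ with $k<w\le e^{ck}$. For large $k$, Lemma~\ref{lem:containers} covers the connected cycles of size $w$ through $\sigma$ by at most $e^{\eta w/2}$ families $C$, each of size at most $n^2w\le e^{\delta k/2}$. By Lemma~\ref{lem:key}, $W_{e^{-\eta}}(C)\le2$, so $C$ contains at most $2e^{\eta w}$ cycles of size $w$.

Let $\bY$ be an $e^{-2\eta}$-random subset of $\binom{[n]}k$. Put a face in $E$ if it lies outside $\bY$, or if it lies in a connected cycle $Z\subseteq\bY$ with $|Z|\le e^{ck}$. For large $k$, each face is put in $E$ with probability at most
\[
2\eta+\sum_{w>k}2e^{-\eta w/2}\le3\eta=\eps .
\]
So some outcome has $|E|\le\eps\binom nk$. This set meets every connected cycle of size at most $e^{ck}$, and every nonempty cycle contains a connected one.
\end{proof}

In the erasure-resilient model \cite{DRTV18}, the oracle returns $\bot$ on a bounded fraction of the domain. The tester must accept if some completion of the input has the property, and reject if every completion is far from it.

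\begin{theorem}\label{thm:girth}
Fix constants $0<\eps_1<\eps_2\le0.49$. Let $k$ be sufficiently large and let $10^4k\le n\le k^{10}$. Each of the following requires $2^{\Omega(k)}$ queries:
\begin{enumerate}
\item[(i)] a quantum $(\eps_1,\eps_2)$-tester for $\calB_{n,k}$;
\item[(ii)] an erasure-resilient tester for $\calB_{n,k}$ with erased fraction $\eps_1$ and distance $\eps_2-\eps_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $E$ and $c$ from Lemma~\ref{lem:girth} with $\eps=\eps_1$, and condition $\calD_{YES}$ on $\bY$ being the complement of $E$. The resulting function is always $\eps_1$-close to $\calB_{n,k}$. By Lemma~\ref{lem:uniform}, its values on any set of at most $e^{ck}$ points are independent and uniform. By Lemma~\ref{lem:far}, a function from $\calD_{NO}$ is $\eps_2$-far with probability $1-o(1)$.

The acceptance probability of a $q$-query quantum algorithm is a polynomial of degree at most $2q$ in the input bits \cite{BBCMW01}. If $2q\le e^{ck}$, this polynomial has the same expectation under both distributions. This proves (i).

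For (ii), erase $E$ under both distributions. A function from the first can be completed to a coboundary. With probability $1-o(1)$, every completion of a function from the second is $(\eps_2-\eps_1)$-far. The answers to any $e^{ck}$ or fewer queries have the same distribution in the two cases.
\end{proof}

\section{Barriers to Further Separations}\label{sec:barriers}

Two questions stand out. Does tolerant testing of juntas or of monotonicity require superpolynomially many adaptive queries at a constant gap? Do $2^{O(k)}$ queries suffice to test $\calB_{n,k}$ tolerantly at a constant gap when $n$ is much larger than $k$? Our hard distributions cannot settle either one.

For the first question, the obstacle is that our $\calD_{NO}$ is uniform. Juntas and monotone functions have structure that is visible on pairs of points, and a small amount of noise cannot remove it. If $f:\{0,1\}^n\to\{0,1\}$ is $0.1$-close to a monotone function, it changes value along a random edge with probability at most $0.2+1/\sqrt n$. If $f$ is $0.1$-close to a function that ignores $x_i$, it changes value along a random edge in direction $i$ with probability at most $0.2$. For a random function both probabilities are about $1/2$. Chen and Patel \cite[Section 4]{CP23} prove a much stronger barrier of this kind for juntas. Coboundaries escape it because each nonempty check involves more than $k$ points. A standard tester pays only linearly for the length of a check, while the chance that the check survives the noise decays exponentially.

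For the second question, consider the $k$-subsets of a fixed $(k+1)$-set. The parity of $\bff$ on them has bias $e^{-\eta(k+1)}$ under $\calD_{YES}$ and no bias under $\calD_{NO}$. When $n$ is large enough, repeating this test on disjoint $(k+1)$-sets distinguishes the two distributions with $O(ke^{2\eta(k+1)})$ queries. So for these distributions the exponent in Theorem~\ref{thm:general} is tight up to a factor of $O(\log(1/\eps_1))$, and a bound of $2^{\omega(k)}$ would need a different construction.

\appendix
\section{Missing Proofs from Section 1}\label{app:testers}

For each of the three properties we give a basic test that accepts every member, and that rejects any $f$ with probability at least its distance to the property. Repeating the test $O(1/\eps)$ times gives the standard tester.

\begin{proof}[The test for $\calB_{n,k}$]
Pick a uniformly random $(k+1)$-set, and reject if $f$ has odd sum over its $k$-subsets. A coboundary passes, since each value of $g$ that appears in the sum appears twice.

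For soundness, fix a vertex $v$. Define $g_v(\tau)=f(\tau\cup\{v\})$ if $v\notin\tau$, and $g_v(\tau)=0$ otherwise. The coboundary of $g_v$ agrees with $f$ on every face that contains $v$. It disagrees with $f$ on a face $\sigma\not\ni v$ exactly when the test rejects on $\sigma\cup\{v\}$. Averaging over $v$ shows that $\dist(f,\calB_{n,k})$ is at most the rejection probability.

Each query is uniformly distributed, so the rejection probability is also at most $(k+1)\dist(f,\calB_{n,k})$. A constant number of repetitions therefore distinguishes distance at most $1/(5k+5)$ from distance at least $0.49$.
\end{proof}

\begin{proof}[The test for $\calE_n$]
Pick a uniformly random $x$, and reject if $(Af)(x)=1$. Write $A=\sum_iT_i$, where $(T_if)(x)=f(x^{\oplus i})$. The $T_i$ are commuting involutions and $n$ is even, so $A^2=0$.

Let $\Pi$ be multiplication by the indicator of $x_1=0$, and put $B=\Pi T_1$. Then $B$ commutes with $T_i$ for $i>1$, and $T_1B+BT_1=I$. Hence $AB+BA=I$. If $Af=0$, this gives $f=ABf$, so $\ker A=\operatorname{im}A$. For general $f$, the function $ABf$ lies in $\calE_n$ and differs from $f$ by $BAf$. The support of $BAf$ is no larger than that of $Af$. So $\dist(f,\calE_n)$ is at most the rejection probability.
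\end{proof}

\begin{proof}[The test for $\calS_{m,d}$]
Pick independent uniformly random points $x,y\in[m]^d$. For $S\subseteq[d]$, let $z_S$ agree with $x$ on $S$ and with $y$ elsewhere. Reject if $\bigoplus_Sf(z_S)=1$. If $f$ ignores coordinate $i$, the terms for $S$ and $S\triangle\{i\}$ cancel. By linearity, every member of $\calS_{m,d}$ passes.

For fixed $y$, the function $h_y(x)=\bigoplus_{S\ne[d]}f(z_S)$ is an XOR of $(d-1)$-juntas. The test rejects exactly when $f(x)\ne h_y(x)$. So it rejects with probability at least $\dist(f,\calS_{m,d})$.
\end{proof}

\end{document}
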